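\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\CS}{CS}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\VCD}{VCD}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Smin}{\mathcal{S}_{\CS^d_{\min}}}
\newcommand{\Sdyn}{\mathcal{S}_{\mathrm{dyn}}}

\title{A Short Proof of the Self-Directed Lower Bound\\ for Learning from Contrastive Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contrast oracle answers a membership query with the requested label and with a nearest instance of the opposite label. Mansouri et al.\ proved that, over a finite domain and for every distance function, exact learning from this oracle takes at least half as many queries as self-directed learning takes mistakes. This paper replaces their simulation argument by one extremal choice: the oracle answers from a minimal subclass that is still hard for self-directed learning. We also give a short, self-contained proof of their theorem that every class of VC dimension 1 can be learned with two queries under a suitable metric. The latter proof shows that the lower bound is tight up to a constant factor, for every class, when the learner may change the metric between queries.
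\end{abstract}

\section{Introduction}

In active learning, a label becomes much more informative when it comes with a similar instance that is labeled differently. Mansouri, Simon, Singla, Chen, and Zilles \cite{MSSCZ25} formalized this in their \emph{minimum distance model}, in which the oracle returns an oppositely labeled instance closest to the query under a distance function $d$. Later studies have treated perturbed contrastive examples \cite{ARR26} and the learning of formal languages \cite{MSZ26}.

The main general result of \cite{MSSCZ25}, Theorem~12 there, relates the query complexity $\Smin(\cC)$ of a class $\cC$ over a finite domain to its self-directed mistake bound $\SD(\cC)$ \cite{GS94}:
\[
\Smin(\cC)\ \ge\ \lceil \SD(\cC)/2\rceil \qquad\text{for every } d .
\]
The only earlier proof known to us is the original one. It runs a contrastive learner inside a self-directed learner, which produces each oracle response by sorting the domain and predicting labels along the sorted list.

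Our first contribution is a direct proof of this theorem, in which the oracle's response is read off from a minimal subclass (Section~\ref{sec:lower}). It needs no simulation of the contrastive learner, no sorted scan, and no separate treatment of queries without a contrastive example. The original proof is already short, so the gain lies in having fewer ingredients, and the saving in length is modest. Our second contribution is a considerably shorter proof of the accompanying upper bound for VC dimension~1 \cite[Theorem~14]{MSSCZ25}. It also yields a converse to the lower bound for changing metrics (Section~\ref{sec:upper}). None of these proofs relies on an outside result.

Several ideas come from earlier work. Inequality~\eqref{eq:step} below is the easy direction of the standard recursion that links self-directed learning to the rank of trees \cite{BEK95,BKM97}. Adversaries that maintain such a quantity appear in the Prover--Delayer game \cite{PI00}. Closest to ours is the adversary in the labelling game of Devulapalli and Hanneke \cite{DH24}, which restricts the class voluntarily before its opponent picks a labeled example. Passing to a minimal subclass is the device familiar from critical subgraphs in graph coloring. In Section~\ref{sec:upper}, the use of two clusters with one query each is due to \cite{MSSCZ25}. Locating the first departure from a fixed path is also how Barcel\'o, Kozachinskiy, and Steifer \cite[Proposition~1]{BKS25} turn a decision tree of small rank into a strategy with few assignment queries.

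\section{Models of Contrastive and Self-Directed Learning}

Throughout, $\cX$ is a finite domain, a concept is a function $C:\cX\to\{0,1\}$, and learners are deterministic. For a class $\cH$ of concepts, $\VCD(\cH)$ is its VC dimension, and
\[
\cH[z,b]=\{C\in\cH\mid C(z)=b\} \qquad (z\in\cX,\ b\in\{0,1\}).
\]

\paragraph{Minimum distance model.}
Let $d:\cX\times\cX\to\mathbb{R}^{\ge0}$ be any function; it need not be a metric, or even symmetric. The contrast set $\CS^d_{\min}(x,C)$ consists of the minimizers of $d(x,z)$ over all $z$ with $C(z)\ne C(x)$. A response $(b,x')$ to the query $x$ is \emph{admissible}\/ for $C$ if $b=C(x)$ and $x'\in\CS^d_{\min}(x,C)$. If the contrast set is empty, the only admissible response is $(C(x),\omega)$, for a dummy symbol $\omega$.

\begin{definition}[\cite{MSSCZ25}]
In each round, the learner queries an instance, and the oracle picks any response admissible for the target $C^*\in\cC$. The version space is the set of concepts in $\cC$ for which all responses so far are admissible. $\Smin(\cC)$ is the least $q$ such that some learner reduces the version space to $\{C^*\}$ within $q$ rounds, for every target and all choices of the oracle.
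\end{definition}

\paragraph{Self-directed model.}
Here the learner gets to see all labels and pays only for those it fails to predict.

\begin{definition}[\cite{GS94}]
A self-directed learner goes through $\cX$ in an adaptively chosen order. For each instance, it predicts a label and is then told the target's label. $\SD(\cC)$ is the least $k\ge0$ such that some self-directed learner makes at most $k$ mistakes on every target in $\cC$.
\end{definition}

Passing to a subclass cannot increase $\SD$. Moreover, $\SD(\cH)=0$ iff $|\cH|\le1$, since a learner has exactly one mistake-free run.

\section{The Lower Bound}\label{sec:lower}

\subsection{A Fixed Distance Function}

A self-directed learner may start by predicting $b$ on $z$, and then act optimally for the subclass that remains, reusing the known label of $z$. Hence, for all $\cH$, $z$, and $b$,
\begin{equation}\label{eq:step}
\SD(\cH)\ \le\ \max\{\,\SD(\cH[z,b]),\ 1+\SD(\cH[z,1-b])\,\}.
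\end{equation}

\begin{theorem}[{\cite[Theorem~12]{MSSCZ25}}]\label{thm:main}
Every concept class $\cC$ over a finite domain $\cX$ and every function $d:\cX\times\cX\to\mathbb{R}^{\ge0}$ satisfy $\Smin(\cC)\ge\lceil\SD(\cC)/2\rceil$.
\end{theorem}

\noindent\emph{Proof.}
Suppose $x$ is queried while the version space $\cV$ has $\SD(\cV)\ge k+2$, where $k\ge0$. By~\eqref{eq:step}, some label $b$ has $\SD(\cV[x,b])\ge k+1$. Take an inclusion-minimal $\cH\subseteq\cV[x,b]$ with $\SD(\cH)\ge k+1$. Let $x'$ minimize $d(x,\cdot)$ among the instances that some concept in $\cH$ labels $1-b$; such instances exist since $|\cH|\ge2$. Then the response $(b,x')$ is admissible for every concept in $\cH[x',1-b]$. As $\cH[x',b]\subsetneq\cH$, minimality gives $\SD(\cH[x',b])\le k$, so \eqref{eq:step} forces $\SD(\cH[x',1-b])\ge k$.

The oracle thus loses at most $2$ in $\SD$ per round. If $\SD(\cC)>2q$, at least two concepts are therefore left after $q$ rounds, and either can be the target. \hfill$\Box$

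\medskip
The bound is attained for every value of $\SD$.

\begin{example}
Let $\cC$ contain all concepts over $n$ instances. Every prediction can be wrong, so $\SD(\cC)=n$. Split the domain into $\lceil n/2\rceil$ blocks of size at most $2$, with distance $1$ within a block and distance $2$ between blocks. The oracle returns the partner of a queried instance iff their labels differ. One query per block therefore identifies the target, and $\Smin(\cC)=\lceil n/2\rceil$.
\end{example}

\subsection{Changing Distance Functions}

Let $\Sdyn(\cC)$ be the number of queries needed when the learner may announce a new function $d$ with every query. The proof of Theorem~\ref{thm:main} uses $d$ only within the current round, so it gives the following without change.

\begin{corollary}\label{cor:dyn}
Every concept class $\cC$ over a finite domain satisfies $\Sdyn(\cC)\ge\lceil\SD(\cC)/2\rceil$.
\end{corollary}

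In particular, the learner may announce a prescribed sequence of distance functions, or functions determined by the version space. Hence Corollary~\ref{cor:dyn} contains Theorem~20 of \cite{MSSCZ25}.

\section{Upper Bounds Under Suitable Metrics}\label{sec:upper}

Against the oracle above, one query lowers $\SD$ by at most two. In the other direction, two queries under the right metric lower it by at least one.

\begin{lemma}\label{lem:two}
For every version space $\cV$ with $\SD(\cV)\ge1$, there are a metric $d$ on $\cX$ and at most two queries after which the version space $\cV'$ always satisfies $\SD(\cV')\le\SD(\cV)-1$.
\end{lemma}

\noindent\emph{Proof.}
Let $L$ be an optimal self-directed learner for $\cV$, extended arbitrarily to feedback inconsistent with $\cV$. Let $(x_1,p_1),\ldots,(x_n,p_n)$, where $n=|\cX|$, be its instances and predictions in the run in which every prediction is confirmed. Place $x_i$ at the point $i+2np_i$ of the real line, and let $d$ be the induced metric. Distances within each of the clusters $G_b=\{x_i\mid p_i=b\}$, $b\in\{0,1\}$, are less than $n$, and distances between the clusters exceed $n$.

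Query the leftmost instance of each non-empty $G_b$. The response reveals the leftmost instance of $G_b$ that has label $1-b$, or shows that there is none. Indeed, if the query has label $1-b$, it is that instance. Otherwise, the oracle returns that instance if it exists, and returns $\omega$ or an instance outside $G_b$ if it does not.

The responses thus determine the least $i$ such that the label of $x_i$ differs from $p_i$, or show that there is no such $i$. In the latter case, $|\cV'|=1$. In the former, $L$ errs in round $i$ on every target in $\cV'$, and flipping this one prediction saves a mistake on all of them. \hfill$\Box$

\medskip
Apply Lemma~\ref{lem:two} repeatedly until $\SD$ reaches $0$. Together with Corollary~\ref{cor:dyn}, this gives the following bounds, the second of which we have not seen stated before.

\begin{corollary}\label{cor:sandwich}
Every concept class $\cC$ over a finite domain satisfies
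\[
\lceil\SD(\cC)/2\rceil\ \le\ \Sdyn(\cC)\ \le\ 2\,\SD(\cC).
\]
\end{corollary}

When $\SD(\cC)=1$, the lemma is applied only once, so a single metric suffices. Classes of VC dimension 1 are known to be of this kind; the appendix gives a one-paragraph proof from~\eqref{eq:step}.

\begin{lemma}[see \cite{K99,DH24}]\label{lem:vc}
If $\VCD(\cH)\le1$, then $\SD(\cH)\le1$.
\end{lemma}

\begin{theorem}[{\cite[Theorem~14]{MSSCZ25}}]\label{thm:vc}
Let $\cC$ be a class of VC dimension $1$ over a finite domain. Then $\Smin(\cC)\le2$ for some metric $d$.
\end{theorem}

\noindent\emph{Proof.}
Since $|\cC|\ge2$, Lemma~\ref{lem:vc} gives $\SD(\cC)=1$. The queries of Lemma~\ref{lem:two} leave a version space with $\SD=0$, which contains only the target. \hfill$\Box$

\medskip
The original proof of Theorem~\ref{thm:vc} embeds $\cC$ into a maximum class, orders the concepts by means of a result on recursive teaching, and matches the possible responses against five implications. Here all those cases reduce to finding the first mistake of $L$, and no embedding is needed.

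\section{Conclusions}

We derived the self-directed lower bound for the minimum distance model from a one-step inequality and the choice of a minimal subclass. Tracking $\SD$ of the version space also gave a short proof of the two-query bound for VC dimension 1, and it determines $\Sdyn$ up to a factor of $4$. Our upper bound for general classes changes the metric after every second query. We leave open whether $\min_d\Smin(\cC)$, with one fixed $d$, is bounded by a function of $\SD(\cC)$.

\appendix
\section{Appendix}

We prove the known fact used for Theorem~\ref{thm:vc}; it plays no role in Theorem~\ref{thm:main}. The argument is a form of the tree structure of classes of VC dimension 1, cf.\ \cite{B15}.

\medskip
\noindent\textbf{Lemma~\ref{lem:vc}.} \emph{If $\VCD(\cH)\le1$, then $\SD(\cH)\le1$.}

\medskip
\noindent\emph{Proof.}
We use induction on $|\cH|$, the case $|\cH|\le1$ being trivial. Among the non-empty classes of the form $\cH[x,b]$, take an inclusion-minimal one. Suppose two of its concepts differ on an instance $z$. Then $z\ne x$, and $\cH$ realizes the patterns $(b,0)$ and $(b,1)$ on $(x,z)$. Since $\{x,z\}$ is not shattered, $\cH$ misses some pattern $(1-b,c)$. Hence $\emptyset\ne\cH[z,c]\subsetneq\cH[x,b]$, contrary to minimality. So $|\cH[x,b]|=1$. Now \eqref{eq:step}, with prediction $1-b$ on $x$, and the induction hypothesis give $\SD(\cH)\le\max\{\SD(\cH[x,1-b]),\,1\}\le1$. \hfill$\Box$

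\end{document}
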